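\documentclass[10pt,letterpaper]{article}
\usepackage[textwidth=5.7in,textheight=9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathcal{LL}}
\newcommand{\Lb}{\mathcal L}
\newcommand{\G}{\mathcal G}
\newcommand{\En}{\mathcal E}
\newcommand{\W}{\mathcal W}
\newcommand{\N}{\mathcal N}
\newcommand{\KL}{D_{KL}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\pri}{\mathrm{pri}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\stepbox}[3]{\begin{quote}\emph{Idea.} #1\\ \emph{Uses.} #2\\ \emph{Provides.} #3\end{quote}}

\title{From Stationary Points to the Global Maximum:\\
Convergence of Deep Variational Autoencoders\\ for Nonlinear Mixed-Effects Modeling}
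\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Nonlinear mixed-effects (NLME) models can be fitted by variational autoencoders (VAEs). Their
objective, the evidence lower bound (ELBO), differs from the likelihood and is not concave, and the
available convergence theory for this task stops at stationary points. This paper shows that
stochastic depth removes both obstacles. Prior and encoder are chains of $T$ Gaussian layers, the
decoder is any bounded smooth model, and the prior carries an entropy penalty of arbitrarily small
weight. First, every stationary point of the penalized ELBO is proven to be a \emph{global} maximizer
of the penalized marginal likelihood over \emph{all} random-effects distributions, up to $O(1/T)$ and
the squared approximation error of the networks. Neither log-concavity nor identifiability is
needed. Second, for randomly initialized networks of width $\tilde O(m)$, projected stochastic
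gradient ascent attains this maximum up to $\tilde O(1/T+1/m+K^{-1/4})$ in $K$ iterations. Each
iteration evaluates the decoder once, and no importance sampling or Markov chain Monte Carlo is used.
A small penalty gives the nonparametric maximum of the likelihood to any prescribed accuracy.

\medskip\noindent
\textbf{Keywords:} Variational Autoencoder, Global Convergence, Nonparametric Maximum Likelihood,
Nonlinear Mixed-Effects Modeling, Stochastic Control
\end{abstract}

\section{Introduction}

Variational autoencoders (VAEs) \cite{KW,RMW} estimate latent variable models by stochastic gradient
ascent on the evidence lower bound (ELBO). One application is nonlinear mixed-effects (NLME) modeling
in pharmacometrics, where $x$ is the record of a patient and $z$ is a vector of random effects. The
estimation problem is
\[
  \max_{\theta,\mu}\ \E_x\log\int p(x|z;\theta)\,\mu(dz).
\]
The random-effects distribution $\mu$ is either Gaussian or, in the nonparametric approach
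\cite{KieferWolfowitz,Mallet}, unrestricted.

Two obstacles separate ELBO training from this problem: the ELBO is only a lower bound, and it is not
concave. Rohleff and Schropp \cite{RS} address the first by importance weighting. Assuming that the
iterates stay in a compact set, they prove convergence to the stationary set of the likelihood when
the number of importance samples grows. They obtain the maximum likelihood estimator locally, or when
it is the only stationary point, and they do not analyze the training of the encoder. The second
obstacle is a long-standing one in variational inference \cite{McNamara}. Two questions remain. First,
does gradient training of a neural encoder on the ELBO find the posterior, even if the posterior is
multimodal? Second, does joint training find the global maximum of the likelihood?

This paper answers both questions positively for VAEs with many stochastic layers, with the maximum
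taken over $\mu$. The key idea is to weight the layers geometrically. In the direction from the current
encoder to the ideal one, weighted in this way, the slope of the ELBO dominates the inference gap.
Hence a stationary encoder is nearly exact, and the prior receives nearly the gradient of the
likelihood. The likelihood is concave in $\mu$, and its penalized linearization is again an inference
problem. The same inequality therefore applies a second time, now to the prior, and gives global
optimality. The weights occur only in the proof. Section~\ref{sec:main} states three theorems, the
last of which has no assumption on the iterates or on the accuracy of the networks.
Section~\ref{sec:strategy} outlines the proofs, and Section~\ref{sec:examples} shows that depth is
needed.

\medskip\noindent
\emph{Related work.} Convergence to stationary points is known for stochastic approximation
expectation maximization \cite{DLM} and for the ELBO of nonlinear VAEs \cite{Surendran}. Global
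results cover linear VAEs \cite{Lucas} and fixed log-concave posteriors \cite{Domke}, while nonlinear
VAEs can have poor local optima \cite{Dai}. For wide networks, \cite{McNamara} proves global
convergence of an encoder for a fixed model, with the forward Kullback-Leibler (KL) divergence in
place of the ELBO, and \cite{WangHuang} treats the squared error of the mean reconstruction. Deep
latent variable models are expressive enough to approximate the nonparametric maximum \cite{Mattei},
and the diffusion limit of the architecture used here is studied in \cite{Tzen}. These two works do
not prove convergence of training. Gradient flows on the measure $\mu$ itself, without an encoder, are
analyzed in \cite{Yan,Chizat,Nitanda}.

The closest ideas come from control theory. Stationary policies are optimal in finite-horizon problems
whose policy class contains an optimal policy, under conditions given in \cite{Bhandari}; see
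\cite{Chen} for rates, \cite{ZhouLu,Adjoint} for unrestricted controls of diffusions, and
\cite{Zhang} for concave utilities. Lemma~\ref{lem:key} below is a result of this type that is uniform
in the depth. Its exponential weights are borrowed from backward stochastic differential equations
\cite{ElKaroui}, which were applied to policy iteration in \cite{Kerimkulov}. The contribution here is
the joint theorem for encoder and generative model, with finite networks and stochastic gradients. No
earlier result appears to show that ELBO training of a nonlinear VAE reaches a global maximum of the
likelihood.

\section{Background}

\subsection{NLME Models}

The observations of one individual follow
\begin{equation}\label{eq:nlme}
  x_j=f(t_j,\phi)+g(t_j,\phi)\,\sigma\varepsilon_j,\qquad
  \phi=z_{\mathsf{pop}}+\beta x^{\mathsf{cov}}+\Gamma z,\qquad z\sim\mu ,
\end{equation}
with independent $\varepsilon_j\sim\N(0,1)$ and $z\in\R^d$. Any transformation of $\phi$ is absorbed
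into $f$ and $g$. The record $x$ collects the observations, the times $t_j$ and the covariates
$x^{\mathsf{cov}}$. The parameter $\theta\in\Theta$ collects $z_{\mathsf{pop}},\beta,\Gamma,\sigma$
and the weights of any neural components of $f$. The choice $\mu=\mu_0:=\N(0,I)$ gives the Gaussian
model of \cite{RS} with covariance $\Gamma\Gamma^\top$. Only the cost
\[
  c_\theta(x,z)=-\log p(x|z;\theta)
\]
enters below, so the results also apply to other latent variable models.

Let $\E_x$ denote the average over the $N$ individuals. Any other distribution of $x$, such as a
population, is also allowed. For $\lambda\in(0,1]$, the log-likelihood and its penalized maximum are
\[
  \LL(\theta,\mu)=\E_x\log\int e^{-c_\theta(x,z)}\mu(dz),\qquad
  \LL^\star_\lambda(\theta)=\max_\mu\big\{\LL(\theta,\mu)-\lambda\KL(\mu\|\mu_0)\big\}.
\]
The maximum runs over all probability measures on $\R^d$. Its unique maximizer
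$\mu^\star_{\lambda,\theta}$ (Lemma~\ref{lem:pen}) is the penalized nonparametric maximum likelihood
estimator.

\subsection{Deep VAEs for NLME Models}

\subsubsection{Prior and Encoder}

Let $T$ be the number of stochastic layers, $h=1/T$, and let $\xi_0,\dots,\xi_{T-1}$ be independent
$\N(0,I)$ vectors. Both chains start at $Z_0=0$:
\begin{align}
  \text{prior:}\quad Z_{t+1}&=Z_t+h\,b_t(Z_t)+\sqrt h\,\xi_t,\label{eq:prior}\\
  \text{encoder:}\quad Z_{t+1}&=Z_t+h\,\big(b_t(Z_t)+v_t(Z_t,x)\big)+\sqrt h\,\xi_t.\label{eq:encoder}
\end{align}
The drifts $b_t$ and $v_t$ are neural networks, and the decoder is the NLME model at $z=Z_T$. This is
a deep latent Gaussian model \cite{RMW,Tzen} with a residual encoder as in \cite{NVAE}. For $b=0$,
the prior of $Z_T$ is $\mu_0$.

Let $w=(\theta,w_0,\dots,w_{T-1})\in\W$ collect all parameters, where $w_t$ holds the weights of $b_t$
and $v_t$. Write $P$ and $Q$ for the joint laws of $x$ and the path under \eqref{eq:prior} and
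\eqref{eq:encoder}, and $\mu_w$ for the law of $Z_T$ under $P$. The marginal likelihood and the exact
posterior are
\[
  p_w(x)=\int e^{-c_\theta(x,z)}\mu_w(dz),\qquad d\Pi=\frac{e^{-c_\theta(x,Z_T)}}{p_w(x)}\,dP .
\]
For sequences of random vectors, put
$\langle u,u'\rangle_Q=h\sum_{t<T}\E_Q[u_t\cdot u'_t]$, with norm $\|\cdot\|_Q$, and likewise for $P$.
Drifts are evaluated at $(Z_t,x)$ in these expressions.

\subsubsection{The Evidence Lower Bound (ELBO)}

Since $\KL(Q\|P)=\frac12\|v\|_Q^2$, the ELBO and the inference gap are
\[
  \Lb(w)=-\E_Q[c_\theta(x,Z_T)]-\tfrac12\|v\|_Q^2,\qquad
  \G(w)=\LL(\theta,\mu_w)-\Lb(w)=\KL(Q\|\Pi).
\]
The KL divergence of the prior chain from the chain without drift is $\En(b)=\frac12\|b\|_P^2$. The
training objective is
\[
  \Lb_\lambda(w)=\Lb(w)-\lambda\En(b).
\]

\section{The Algorithm}

\subsection{Stochastic Gradient Ascent}\label{sec:alg}

Gradients and projections refer to the norm $\|w\|^2=|\theta|^2+h\sum_t|w_t|^2$. This only multiplies
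the Euclidean learning rate of each layer by $T$. Starting from $w^{(0)}\in\W$, iteration $k$ has two
steps.
\begin{enumerate}
\item \textbf{Simulation step.} Draw one record $x$ and fresh noise $\xi$. Compute the encoder path
$Z$, the prior path $Z'$ and
\[
  \widehat\Lb_\lambda(w)=-c_\theta(x,Z_T)-\frac h2\sum_{t<T}\big(|v_t(Z_t,x)|^2+\lambda|b_t(Z'_t)|^2\big).
\]
\item \textbf{Gradient step.} Differentiate through both paths and set
\[
  w^{(k+1)}=\operatorname{Proj}_\W\big(w^{(k)}+\gamma_k\nabla\widehat\Lb_\lambda(w^{(k)})\big).
\]
\end{enumerate}
The step sizes $\gamma_k>0$ are deterministic. They are called \emph{Robbins-Monro steps} if
$\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$.

\subsection{A Concrete Network}\label{sec:net}

Theorems~\ref{thm:land} and~\ref{thm:sgd} allow general networks. Theorem~\ref{thm:wide} uses one
hidden layer of windowed cosine units. Fix a smooth $\chi\ge0$ supported in $(-1,1)^d$ with
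$\sum_{j\in\mathbb Z^d}\chi(z-j)=1$. For $x\in[-1,1]^p$, put
\begin{equation}\label{eq:net}
  \mathrm{Net}(z,x)=\frac1{\sqrt m}\sum_{|j|_\infty\le r}\ \sum_{i=1}^m
  a_{ij}\,\chi(z-j)\cos\big(\nu_i\cdot(z-j,x)+\varphi_i\big).
\end{equation}
The output weights $a_{ij}\in\R^d$ start at zero. The hidden weights start at independent draws, with
$\varphi_i^0$ uniform on $[0,2\pi]$ and $\nu_i^0$ from the Student density proportional to
$(1+|\nu|^2)^{-s}$. All weights are trained, within the balls
\[
  \sum_i|a_{ij}|^2\le\varrho^2\quad\text{for each }j,\qquad
  \sum_i\big(|\nu_i-\nu_i^0|^2+|\varphi_i-\varphi_i^0|^2\big)\le1 .
\]
Each $v_t$ has this form with radius $\varrho_\enc$ and $s=s_\enc:=d+p+3$. Each $b_t$ has this form
without the input $x$, with radius $\varrho_\pri$ and $s=s_\pri:=d+2s_\enc+1$. One draw initializes
all encoder layers, and a second draw initializes all prior layers.

\section{Main Results}\label{sec:main}

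\subsection{Ideal Drifts and Assumptions}

Derivatives are measured in the Euclidean operator norm. A bound on the derivatives up to some order
includes the function itself.

\begin{assumption}[Model]\label{ass:model}
$\Theta$ is compact and convex, and $c_\theta(x,z)$ is measurable and twice continuously
differentiable in $(\theta,z)$. For some $L\ge1$, its derivatives in $z$ up to order two are bounded
by $L$. Its other derivatives in $(\theta,z)$ up to order two are bounded by $L(1+|z|^2/d)$.
\end{assumption}

\begin{assumption}[Networks]\label{ass:net}
Each of the $2T$ networks has its own hidden weights and output weights, and is linear in the output
weights. Each of these blocks ranges over a compact convex set, and $\W$ is the product of these sets
and $\Theta$. The networks are measurable and twice continuously differentiable in $(z,w_t)$, with
derivatives up to order two bounded by some $R\ge1$.
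\end{assumption}

\begin{assumption}[Smooth model]\label{ass:smooth}
The records lie in $[-1,1]^p$. Every derivative of $c_\theta(x,z)$ in $(z,x)$ exists and is bounded on
$\R^d\times[-2,2]^p$, uniformly in $\theta$.
\end{assumption}

\begin{definition}[Ideal drifts and approximation errors]\label{def:ideal}
For a cost $c$ and a prior drift $b$, let
\[
  U_t(z,x)=-\log\E_P\big[e^{-c(x,Z_T)}\,\big|\,Z_t=z,\,x\big],\qquad
  v^{c,b}_t(z,x)=-\E\,\nabla_zU_{t+1}(z+\sqrt h\,\xi_t,x).
\]
At $w\in\W$, put $\Phi(z)=\E_x[e^{-c_\theta(x,z)}/p_w(x)]$. The \emph{ideal drifts} are
\[
  v^\star=v^{c_\theta,\,b},\qquad b^\star=v^{-\Phi/\lambda,\,0}.
\]
The \emph{approximation errors} are
\[
  \delta_\enc(w)=\min_{\hat v}\|\hat v-v^\star\|_Q,\qquad
  \delta_\pri(w)=\min_{\hat b}\|\hat b-b^\star\|_P,\qquad
  \delta(w)^2=\delta_\enc(w)^2+\delta_\pri(w)^2 ,
\]
where $\hat v$ and $\hat b$ have the hidden weights of $w$ and arbitrary admissible output weights.
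\end{definition}

Thus $\delta$ describes what the networks can represent. It does not measure how well they are
trained. Stationarity and global suboptimality are measured by
\[
  \eta(w)=\max_{w'\in\W}\langle\nabla\Lb_\lambda(w),w'-w\rangle,\qquad
  \Delta(w)=\LL^\star_\lambda(\theta)-\Lb_\lambda(w).
\]
A point is stationary exactly if $\eta(w)=0$. By Lemma~\ref{lem:pen}, $\Delta$ controls the
likelihood, the encoder and the estimated distribution:
\begin{equation}\label{eq:controls}
  \LL(\theta,\mu_w)\ge\Lb(w)\ge\LL^\star_\lambda(\theta)-\Delta(w),\qquad
  \G(w)+\lambda\KL(\mu_w\|\mu^\star_{\lambda,\theta})\le\Delta(w).
\end{equation}

\subsection{Stationary Points of the ELBO}

\begin{theorem}[Stationary points are nearly global maxima]\label{thm:land}
Let Assumptions~\ref{ass:model} and~\ref{ass:net} hold. There is a constant $C$, depending only on
$L$, $R$ and $\lambda$, such that the following holds for all $d$, $T$ and $w\in\W$.
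\begin{enumerate}
\item[(i)] \emph{Encoder.}
\begin{equation}\label{eq:land1}
  \G(w)+\big|\nabla_\theta\LL(\theta,\mu_w)-\nabla_\theta\Lb(w)\big|^2
  \le C\Big(\eta(w)+\delta_\enc(w)^2+\frac dT\Big).
\end{equation}
\item[(ii)] \emph{Likelihood.}
\begin{equation}\label{eq:land2}
  \Delta(w)\le C\Big(\eta(w)+\delta(w)^2+\frac dT\Big).
\end{equation}
\end{enumerate}
One can take $\log C\le\poly(L,R)$ in (i) and $\log C\le\poly(e^L,R,1/\lambda)$ in (ii), with universal
polynomials.
\end{theorem}

\subsection{Convergence to the Global Maximum of the Log-Likelihood}

\begin{theorem}[Convergence for general networks]\label{thm:sgd}
Let Assumptions~\ref{ass:model} and~\ref{ass:net} hold, and put $\bar\delta=\sup_\W\delta$ and
$D=1+\operatorname{diam}\W$. With a constant $C$ as in Theorem~\ref{thm:land}(ii), the algorithm
satisfies the following from every starting point.
\begin{enumerate}
\item[(i)] \emph{Limit.} For Robbins-Monro steps, almost surely $\eta(w^{(k)})\to0$ and
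\[
  \limsup_{k\to\infty}\Delta(w^{(k)})\le C\big(\bar\delta^2+d/T\big).
\]
\item[(ii)] \emph{Rate.} For $\gamma_k=K^{-1/2}$,
\[
  \frac1K\sum_{k<K}\E\,\Delta(w^{(k)})\le C\big(D^{3/2}K^{-1/4}+\bar\delta^2+d/T\big).
\]
\end{enumerate}
Both bounds also hold for the left side of \eqref{eq:land1}, with $\sup_\W\delta_\enc$ in place of
$\bar\delta$.
\end{theorem}

The third theorem removes the approximation error from the statement.

\begin{theorem}[Global convergence of the deep VAE]\label{thm:wide}
Let Assumptions~\ref{ass:model} and~\ref{ass:smooth} hold, and let $\epsilon_0\in(0,1)$. There is a
constant $A$, depending only on the bounds in these assumptions and on $\Theta,d,p,\chi,\epsilon_0$,
with the following property. For $\lambda\in(0,1]$, put $C_\lambda=\exp(A\lambda^{-A})$. There are
$\varrho_\pri,\varrho_\enc,R\le A\lambda^{-A}$ such that, for all $T\ge1$ and $m\ge3$, the networks
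\eqref{eq:net} with $r=\lceil2R+\sqrt{2\log m}\,\rceil$ satisfy (i)-(iii) with probability at least
$1-\epsilon_0$ over the initialization.
\begin{enumerate}
\item[(i)] \emph{Limit.} For Robbins-Monro steps, almost surely
\[
  \limsup_{k\to\infty}\Delta(w^{(k)})\le C_\lambda\Big(\frac1T+\frac1m\Big).
\]
\item[(ii)] \emph{Rate.} For $\gamma_k=K^{-1/2}$,
\[
  \frac1K\sum_{k<K}\E\,\Delta(w^{(k)})\le C_\lambda\Big(\frac1T+\frac1m+\frac{(\log m)^d}{K^{1/4}}\Big).
\]
\item[(iii)] \emph{Unpenalized maximum.} Let $\Theta=\{\theta\}$ and $\epsilon>0$. If $\lambda$ is
small enough, and then $T$ and $m$ are large enough, Robbins-Monro steps give, almost surely,
\[
  \liminf_{k\to\infty}\LL(\theta,\mu_{w^{(k)}})\ \ge\ \liminf_{k\to\infty}\Lb(w^{(k)})
  \ \ge\ \sup_\mu\LL(\theta,\mu)-\epsilon .
\]
\end{enumerate}
The bounds in (i) and (ii) also hold for the left side of \eqref{eq:land1}. For that quantity they
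remain valid if the prior is frozen at $b=0$.
\end{theorem}

For a fixed model and penalty, accuracy $\epsilon$ thus needs depth $O(1/\epsilon)$, width
$\tilde O(1/\epsilon)$ and $\tilde O(\epsilon^{-4})$ decoder evaluations, where $\tilde O$ hides
logarithms. None of these depends on the number of individuals.

\subsection{Discussion}

\subsubsection{The assumptions}

Model \eqref{eq:nlme} satisfies Assumption~\ref{ass:model} if the data are bounded, $\sigma$ and $g$
are bounded away from zero, and $f$ and $g$ have bounded derivatives up to order two. Apart from the
upper bound on $g$ and the compact parameter range, these conditions are contained in
\cite[Assumption~1]{RS}. Assumption~\ref{ass:smooth} asks for more derivatives. For a finite dataset,
smoothness in $x$ can always be arranged by encoding individuals as unit vectors, although $p$ then
equals $N$. The posteriors may be multimodal, and no exponential family structure is used.

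\subsubsection{The role of the population parameters}

Global optimality holds in $\mu$, at the current $\theta$. In $\theta$ itself, \eqref{eq:land1} gives
approximate stationarity of the exact likelihood. More cannot hold in general, since a cost that
ignores $z$ leaves an arbitrary smooth problem in $\theta$.

A parameter can instead be moved into $z$. Drop $z_{\mathsf{pop}}$ and $\Gamma$, which a general $\mu$
makes redundant, and let $\beta$ and $\log\sigma$ be scaled hyperbolic tangents of further coordinates
of $z$. Then $\Theta$ is a point, and every model \eqref{eq:nlme} with $\beta$ and $\sigma$ in the
chosen ranges corresponds to some $\mu$. By Theorem~\ref{thm:wide}(iii), the trained VAE attains at
least the likelihood of each of these models up to $\epsilon$, including the globally best Gaussian
one.

\subsubsection{Relation to importance weighting}

For $b=0$, the model is the Gaussian NLME model of \cite{RS}. Theorem~\ref{thm:wide} then says that
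ELBO training finds the posteriors, and that the ELBO gradient in $\theta$ approaches the likelihood
gradient up to $O(T^{-1/2}+m^{-1/2})$. Depth and width take the place of the importance samples and
cost no further decoder evaluations. Global optimality within the Gaussian family is not claimed.

\subsubsection{Limitations}

The constants are very large. The rates are polynomial for fixed $\lambda$, but the cost that the
proof gives for Theorem~\ref{thm:wide}(iii) is not polynomial in $1/\epsilon$. The theorems show that
ELBO training is not trapped, and they do not show that it is faster than other methods. The layer
variances are fixed and the weights are projected. In Theorem~\ref{thm:wide}, the hidden weights stay
close to their initial values.

\section{Proof Strategy}\label{sec:strategy}

Steps 1-3 give Theorem~\ref{thm:land}, and Step 4 gives the other two theorems. The Appendix contains
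all proofs.

\subsection{Preliminaries: Value Function and Penalized Likelihood}

\begin{lemma}[Regularity, uniformly in the depth]\label{lem:reg}
Let the derivatives in $z$ up to order $k$ of $c$ and of all $b_t$ be continuous and bounded by
$L\ge1$ and $R\ge1$, respectively. Then the derivatives of $U_t$ of orders $1,\dots,k$ are bounded by
$c_k(L+R)^{2k}$, where $c_k$ depends only on $k$. The same holds for joint derivatives in $(z,x)$ if
the bound on $c$ holds for them.
\end{lemma}

\begin{lemma}[The penalized problem]\label{lem:pen}
Under Assumptions~\ref{ass:model} and~\ref{ass:net}, the maximizer $\mu^\star_{\lambda,\theta}$ exists
and is unique, and \eqref{eq:controls} holds. For every $\mu$,
\begin{equation}\label{eq:bias}
  \LL^\star_\lambda(\theta)\ge\LL(\theta,\mu)
  -\frac\lambda2\Big(Ld+d\log\frac1\lambda+\int|z|^2\mu(dz)\Big).
\end{equation}
\end{lemma}

\subsection{Step 1: The Weighted Inequality}

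\stepbox{The gradient of a layer is its own error plus a disturbance caused by later layers. If later
layers receive larger weights, the disturbances amount to at most half of the errors, up to $O(d/T)$.}
{Lemma~\ref{lem:reg} and the small variance of a single layer.}
{A direction whose slope dominates the inference gap.}

Let $c$ and $b$ be as in Lemma~\ref{lem:reg} with $k=2$, and let $v$ be measurable with $|v_t|\le R$.
Put
\[
  J=\E_Q[c(x,Z_T)]+\tfrac12\|v\|_Q^2,\qquad J^\star=\E_xU_0(0,x).
\]
For $c=c_\theta$, one has $J=-\Lb$ and $J-J^\star=\G$. Suppress $x$ and define the remaining cost
\[
  V_t(z)=\E_Q\Big[c(Z_T)+\frac h2\sum_{s=t}^{T-1}|v_s(Z_s)|^2\,\Big|\,Z_t=z,\,x\Big].
\]
Let $\bar U_t(y)=\E\,U_{t+1}(y+\sqrt h\xi_t)$, and define $\bar V_t$ in the same way. With the
conditional mean $y_t=Z_t+h(b_t+v_t)(Z_t)$, the \emph{error} and the \emph{disturbance} are
\[
  e_t=v_t(Z_t)+\nabla\bar U_t(y_t),\qquad \zeta_t=\nabla\bar V_t(y_t)-\nabla\bar U_t(y_t).
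\]
Write $\partial_vJ[u]$ for the derivative of $J$ along $v+su$ at $s=0$, and $\partial_bJ[u]$ for the
derivative along $b+su$.

\begin{lemma}[Weighted inequality]\label{lem:key}
There are $\kappa\le\poly(L,R)$ and positive constants $C_1,C\le\exp(\poly(L,R))$ with the following
property. Let $T\ge\max\{d,2\kappa\}$ and $\omega_t=(1-\kappa h)^{-t}$, so that
$1\le\omega_t\le e^{2\kappa}$ for $0\le t\le T$. Then every bounded measurable $\hat v$ satisfies
\[
  J-J^\star+\|\zeta\|_Q^2+\|v-\hat v\|_Q^2
  \le C_1\,\partial_vJ[\omega(v-\hat v)]+C\big(\|\hat v-v^{c,b}\|_Q^2+dh\big).
\]
\end{lemma}

\subsection{Step 2: From the ELBO Gradient to the Likelihood Gradient}

\stepbox{Apart from the disturbance, the two gradients are expectations of one function, under the
encoder and under the posterior.}
{The bound of the squared Hellinger distance by the inference gap.}
{An error of product form, which Step 3 can absorb.}

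\begin{lemma}[Gradient transfer]\label{lem:transfer}
Let Assumptions~\ref{ass:model} and~\ref{ass:net} hold. Take $c=c_\theta$ and put
$\varepsilon=\G(w)+\|\zeta\|_Q^2$. With $C\le\exp(\poly(L,R))$,
\[
  \big|\nabla_\theta\LL(\theta,\mu_w)-\nabla_\theta\Lb(w)\big|^2\le C\,\G(w).
\]
For measurable functions $u_t(z)$ with $|u_t|\le\bar u$,
\[
  \big|\partial_b\LL[u]-\partial_b\Lb[u]\big|\le C\big(\|u\|_P\sqrt\varepsilon+\bar u\,\varepsilon\big).
\]
\end{lemma}

\subsection{Step 3: The Prior as a Second Encoder}

\stepbox{The function $\Phi$ is the gradient function of mixture likelihoods \cite{Lindsay}. Once it is
frozen, the prior solves an inference problem with cost $-\Phi/\lambda$.}
{Concavity of the likelihood in $\mu$.}
{A second instance of Step 1, whose gap bounds the distance to the global maximum.}

Freeze $\Phi$ at $w$. Let $J_\Phi$ and $J_\Phi^\star$ be the quantities of Step 1 with
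$(-\Phi/\lambda,0,b)$ in place of $(c,b,v)$. The path law of this problem is $P$, and
\[
  J_\Phi(b)=-\frac1\lambda\E_P[\Phi(Z_T)]+\En(b),\qquad
  J_\Phi^\star=-\log\int e^{\Phi/\lambda}d\mu_0 .
\]

\begin{lemma}[Linearization]\label{lem:lin}
Under Assumptions~\ref{ass:model} and~\ref{ass:net}, for every bounded $u$,
\[
  \lambda\,\partial_bJ_\Phi[u]=-\partial_b\LL[u]+\lambda\,\partial_b\En[u],\qquad
  \Delta(w)\le\G(w)+\lambda\big(J_\Phi(b)-J_\Phi^\star\big).
\]
\end{lemma}

\subsection{Step 4: Stochastic Gradients and Wide Networks}

\stepbox{The algorithm drives $\eta$ to zero. The ideal drifts are smooth, so that $\delta$ tends to
zero with the width while $R$ stays fixed.}
{The Moreau envelope argument of \cite{DD} and random Fourier features \cite{RR}.}
{Bounds on $\eta$ and $\delta$ that do not increase the constant of Theorem~\ref{thm:land}.}

\begin{lemma}[Stationarity]\label{lem:sgd}
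Let Assumptions~\ref{ass:model} and~\ref{ass:net} hold. Robbins-Monro steps give $\eta(w^{(k)})\to0$
almost surely. The steps $\gamma_k=K^{-1/2}$ give
$K^{-1}\sum_{k<K}\E\,\eta(w^{(k)})\le CD^{3/2}K^{-1/4}$ with $C\le\exp(\poly(L,R))$.
\end{lemma}

\begin{lemma}[Approximation at fixed norm]\label{lem:net}
Consider \eqref{eq:net} with input dimension $n=d+p$, where $p\ge0$. Let $s,k\ge1$ be integers with
$2s>n+2k$. There is $C_0=C_0(n,s,k,\chi,\epsilon_0)$ such that, with probability at least
$1-\epsilon_0/2$, the following holds for all $r$, all $\varrho$ and all admissible hidden weights.
\begin{enumerate}
\item[(i)] For admissible output weights, the derivatives of $\mathrm{Net}$ up to order $k$ in $z$ and
the weights are bounded by $C_0(1+\varrho)$.
\item[(ii)] Let $F:\R^d\times[-2,2]^p\to\R^d$ be smooth, with derivatives up to order $2s$ bounded by
$M\le\varrho/C_0$. Then some admissible output weights give $|\mathrm{Net}-F|\le C_0M/\sqrt m$ on
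$[-r,r]^d\times[-1,1]^p$.
\end{enumerate}
\end{lemma}

\section{Examples}\label{sec:examples}

Both examples have $d=1$, a single record and no parameter $\theta$.

\subsection{One Layer Has Spurious Maxima}

Let $T=1$, and let $b,v\in[-\pi,\pi]$ be free constants. Take
$c(z)=-a(e^{1/2}\cos z+e^2\cos2z)$ with $a>\pi^2/2$. With $y=b+v$,
\[
  \Lb_\lambda=a(\cos y+\cos2y)-\tfrac12v^2-\tfrac\lambda2b^2 .
\]
On the strip $\pi/2\le y\le3\pi/2$ this is at most $0$, and on its two boundary lines it is at most
$-a$. At $(b,v)=(0,\pi)$ it equals $-\pi^2/2>-a$. The maximizer over the strip is therefore a local
maximizer on $\W$. Since $\Lb_\lambda(0,0)=2a$, it has $\Delta\ge2a$. Both ideal drifts vanish at
$Z_0=0$ by symmetry, so $\eta=\delta=0$ there. The term $d/T$ in \eqref{eq:land2} cannot be omitted.

\subsection{The Order $1/T$ of the Gap Is Sharp}

Let $b=0$ and $c(z)=\cos z$. Then every encoder with $|v_t|\le R$ has $\G\ge c_R/T$ for large $T$,
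where $c_R>0$. By \eqref{eq:alpha} and \eqref{eq:sum} below, $\G=\sum_t\E_Q\KL(q_t\|\pi_t)$. Here $q_t$
is Gaussian with variance $h$, and $\pi_t\propto e^{-U_{t+1}}\N(Z_t,h)$.

The function $U_t$ is smooth in $(1-th,z)$ and equals $\cos z$ at $t=T$. Hence there is $s_0\in(0,1)$
such that $U_{t+1}''\le-1/2$ on $[-1/2,1/2]$ in the last $s_0T$ layers. In these layers,
$|Z_t|\le1/4$ implies $\E_{\pi_t}U_{t+1}''\le-1/4$ for small $h$, because $U''_{t+1}$ is bounded and
$\pi_t\le e^2\N(Z_t,h)$. The Cram\'er-Rao inequality gives
$\operatorname{Var}\pi_t\ge(1/h-1/4)^{-1}$. The standard deviations of $\pi_t$ and $q_t$ thus differ by
at least $h^{3/2}/8$, which is a lower bound for their Wasserstein distance. By \eqref{eq:lsi} with
$\rho=1/(2h)$, it follows that $\KL(q_t\|\pi_t)\ge h^2/256$. Finally,
$\E_Q[(dP/dQ)^2]\le e^{R^2}$ and the Cauchy-Schwarz inequality give
\[
  Q(|Z_t|\le1/4)\ge e^{-R^2}\mu_0([-1/4,1/4])^2 .
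\]
Summing over the last $s_0T$ layers proves the claim.

\section{Conclusion}

For a VAE with many small Gaussian layers and sufficiently wide networks, stationarity of the penalized
ELBO implies near-global optimality of the likelihood over the random-effects distribution. Stochastic
gradient training therefore approximates the posteriors and the nonparametric maximum together, for
any bounded smooth structural model. It remains open whether the penalty and the projection can be
removed, and for which models the constants can be made polynomial.

\appendix
\section{Appendix}

Three standard facts are used. If $\pi\propto e^{-H}$ on $\R^d$ with $\nabla^2H\succeq\rho I$ and
$\rho>0$, the Talagrand and logarithmic Sobolev inequalities \cite{BGL} state that
\begin{equation}\label{eq:lsi}
  \frac\rho2\,W_2(q,\pi)^2\le\KL(q\|\pi)\le\frac1{2\rho}\,\E_q\big|\nabla\log(q/\pi)\big|^2 .
\end{equation}
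For $q=\N(y,hI)$, the Poincar\'e inequality \cite{BGL} states that
$\operatorname{Var}_qF\le h\,\E_q|\nabla F|^2$. For i.i.d.\ vectors $X_i$, symmetrization and
contraction \cite[Lemma~6.3 and Theorem~4.12]{LT} give
\begin{equation}\label{eq:rad}
  \E\sup_{|u|\le a}\Big|\frac1m\sum_{i=1}^m\cos(u\cdot X_i)-\E\cos(u\cdot X_1)\Big|
  \le4a\Big(\frac{\E|X_1|^2}m\Big)^{1/2}.
\end{equation}
The constant $C$ may change from line to line.

\subsection{Preliminaries: Value Function and Penalized Likelihood}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Put $B_s=\sqrt h(\xi_t+\dots+\xi_{s-1})$ and
\[
  S=\sum_{s=t}^{T-1}\Big(\sqrt h\,b_s(z+B_s)\cdot\xi_s-\frac h2|b_s(z+B_s)|^2\Big),\qquad
  H=c(x,z+B_T)-S .
\]
Under the probability measure with density $e^S$, the vectors
$\tilde\xi_s=\xi_s-\sqrt h\,b_s(z+B_s)$ are independent $\N(0,I)$. Under this measure, $z+B_s$ is the
prior chain started at $z$. Hence $U_t(z,x)=-\log\E\,e^{-H}$.

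Differentiate along a unit direction in $z$, or in $(z,x)$, with $\xi$ fixed. For $1\le j\le k$,
\[
  H^{(j)}=c^{(j)}-\sum_s\sqrt h\,b_s^{(j)}\cdot\tilde\xi_s
  +\frac h2\sum_s\sum_{i=1}^{j-1}\binom ji b_s^{(i)}\cdot b_s^{(j-i)} .
\]
The first and last terms are bounded by $L$ and $2^kR^2$. Under $e^S$, the middle term is a martingale
with conditionally Gaussian increments of variance at most $hR^2$. Its absolute value exceeds $u$ with
probability at most $2e^{-u^2/(2R^2)}$. Let $\tilde P$ be the probability measure with density
proportional to $e^{-H}$. Its density relative to $e^S$ is at most $e^{2L}$, so the tail probability
under $\tilde P$ is at most $2e^{2L-u^2/(2R^2)}$. Therefore
\[
  \|H^{(j)}\|_{L^k(\tilde P)}\le c_k'\big(L+R\sqrt L+R^2\big)\le c'_k(L+R)^2 .
\]
Differentiation under the Gaussian expectation is allowed, since the derivatives of $e^{-H}$ grow at
most exponentially in $\xi$. It expresses $U_t^{(j)}$ as a universal polynomial in mixed
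$\tilde P$-moments of $H',\dots,H^{(j)}$, with at most $j$ such factors in each term. H\"older's
inequality bounds the directional derivatives, and polarization bounds the mixed ones.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pen}]
Fix $\theta$ and put $F(\mu)=\LL(\theta,\mu)-\lambda\KL(\mu\|\mu_0)$. The first term is bounded,
concave and weakly continuous. The KL divergence is weakly lower semicontinuous and has compact
sublevel sets. Hence a maximizer $\mu^\star$ exists. Let $F(\mu)>-\infty$ and
$\mu^s=(1-s)\mu^\star+s\mu$ for $s\in(0,1)$. Then
\[
  (1-s)\KL(\mu^\star\|\mu_0)+s\KL(\mu\|\mu_0)
  =\KL(\mu^s\|\mu_0)+(1-s)\KL(\mu^\star\|\mu^s)+s\KL(\mu\|\mu^s).
\]
With the concavity of $\LL$, this gives
\[
  F(\mu^\star)\ge F(\mu^s)\ge(1-s)F(\mu^\star)+sF(\mu)+\lambda s\KL(\mu\|\mu^s).
\]
Rearranging, dividing by $s$ and letting $s\to0$ yields
$F(\mu^\star)-F(\mu)\ge\lambda\KL(\mu\|\mu^\star)$ by lower semicontinuity. This proves uniqueness. Data
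processing gives $\En(b)\ge\KL(\mu_w\|\mu_0)$, so that
$\Delta(w)\ge\G(w)+F(\mu^\star)-F(\mu_w)$. This is the second part of \eqref{eq:controls}, and the
first follows from $\G\ge0$ and $\En\ge0$.

For \eqref{eq:bias}, let $\mu'=\mu*\N(0,\lambda I)$. By Jensen's inequality and Taylor's theorem,
$\E\,e^{-c(z+\sqrt\lambda\xi)}\ge e^{-c(z)-\lambda Ld/2}$. Hence
$\LL(\theta,\mu')\ge\LL(\theta,\mu)-\lambda Ld/2$. Convexity of the KL divergence gives
\[
  \KL(\mu'\|\mu_0)\le\int\KL\big(\N(z,\lambda I)\|\mu_0\big)\mu(dz)
  \le\frac12\Big(\int|z|^2\mu(dz)+d\log\frac1\lambda\Big).\qedhere
\]
\end{proof}

\subsection{Step 1: The Weighted Inequality}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
By Lemma~\ref{lem:reg}, the first two derivatives of $U_t$ and $\bar U_t$ are bounded by some
$\Lambda\le\poly(L,R)$. In particular $|e_t|\le R+\Lambda$. Put $\kappa=4(R+\Lambda)^2$. The condition
on $T$ gives $dh\le1$, $\kappa h\le1/2$ and $\Lambda h\le1/2$. Write
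$\langle u,u'\rangle_\omega=\langle\omega u,u'\rangle_Q$. The associated norm satisfies
$\|u\|_Q\le\|u\|_\omega\le e^\kappa\|u\|_Q$.

\emph{(a) The gradient.} Perturb $v_t$ by $s_tu_t$, with $u$ bounded. The Gaussian path density is
smooth in $(s_0,\dots,s_{T-1})$ and the costs are bounded, so $J$ is smooth in these variables. A
change of $s_t$ alone affects neither the law of $Z_t$ nor $V_{t+1}$, and
$V_t(Z_t)=\frac h2|v_t|^2+\bar V_t(y_t)$. The same reasoning applies to a perturbation of $b_t$.
Summing the partial derivatives gives
\begin{equation}\label{eq:grad}
  \partial_vJ[u]=\langle u,e+\zeta\rangle_Q,\qquad
  \partial_bJ[u]=\langle u,\nabla\bar U(y)+\zeta\rangle_Q .
\end{equation}

\emph{(b) One layer.} Given $(Z_t,x)$, let $q_t=\N(y_t,hI)$ and
\[
  \pi_t(dz)=e^{U_t(Z_t)-U_{t+1}(z)}\,\N\big(Z_t+hb_t(Z_t),hI\big)(dz).
\]
By the definition of $U_t$, this is a probability measure, and
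\begin{equation}\label{eq:alpha}
  \alpha_t:=\KL(q_t\|\pi_t)=\frac h2|v_t(Z_t)|^2+\bar U_t(y_t)-U_t(Z_t).
\end{equation}
The Hessian of $-\log\pi_t$ is at least $1/h-\Lambda\ge1/(2h)$, and
$\nabla\log(q_t/\pi_t)=v_t(Z_t)+\nabla U_{t+1}$. Under $q_t$, this vector has mean $e_t$. By the
Poincar\'e inequality, each of its coordinates has variance at most $h\Lambda^2$. Hence \eqref{eq:lsi}
gives
\begin{equation}\label{eq:alphabound}
  0\le\alpha_t\le h\big(|e_t|^2+\Lambda^2dh\big).
\end{equation}
Put $Y_t=V_t(Z_t)-U_t(Z_t)$, and let $\E_t$ be the expectation under $Q$ given $x,Z_0,\dots,Z_t$. Then
$Y_T=0$, and $\E_tY_{t+1}=Y_t-\alpha_t$ by \eqref{eq:alpha}. Therefore
\begin{equation}\label{eq:sum}
  J-J^\star=\E_QY_0=\sum_{t<T}\E_Q\alpha_t\le\|e\|_Q^2+\Lambda^2dh .
\end{equation}

\emph{(c) The disturbance.} Differentiating the Gaussian density gives
$\sqrt h\,\zeta_t=\E_t[Y_{t+1}\xi_t]$. The constant $1$ and the coordinates of $\xi_t$ are orthonormal,
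so Bessel's inequality gives
\[
  (Y_t-\alpha_t)^2+h|\zeta_t|^2\le\E_tY_{t+1}^2 .
\]
By Young's inequality, $(Y_t-\alpha_t)^2\ge(1-\kappa h)Y_t^2-\alpha_t^2/(\kappa h)$. Multiply by
$\omega_t$ and use $\omega_t(1-\kappa h)=\omega_{t-1}$ to obtain
\[
  h\,\omega_t\E_Q|\zeta_t|^2\le\omega_t\E_QY_{t+1}^2-\omega_{t-1}\E_QY_t^2
  +\frac{\omega_t}{\kappa h}\E_Q\alpha_t^2 .
\]
The first two terms on the right telescope to $-\omega_{-1}\E_QY_0^2\le0$. Thus
$\|\zeta\|_\omega\le\kappa^{-1/2}\|\alpha/h\|_\omega$. By \eqref{eq:alphabound},
$\alpha_t/h\le(R+\Lambda)|e_t|+\Lambda^2dh$. The choice of $\kappa$ now gives
\begin{equation}\label{eq:half}
  \|\zeta\|_\omega\le\tfrac12\|e\|_\omega+C\,dh .
\end{equation}

\emph{(d) The slope.} Put $\tau=\|\hat v-v^{c,b}\|_Q+dh$ and write $v-\hat v=e+\tilde e$. Since
$v_t^{c,b}=-\nabla\bar U_t$,
\[
  \tilde e_t=(v_t^{c,b}-\hat v_t)(Z_t)+\nabla\bar U_t(Z_t)-\nabla\bar U_t(y_t).
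\]
As $|y_t-Z_t|\le2Rh$, it follows that $\|\tilde e\|_\omega\le C\tau$. By \eqref{eq:grad} and
\eqref{eq:half},
\begin{align*}
  \partial_vJ[\omega(v-\hat v)]&=\langle e+\tilde e,\,e+\zeta\rangle_\omega\\
  &\ge\|e\|_\omega^2-\|e\|_\omega\|\zeta\|_\omega
     -\|\tilde e\|_\omega\big(\|e\|_\omega+\|\zeta\|_\omega\big)\\
  &\ge\tfrac12\|e\|_\omega^2-C\tau\|e\|_\omega-C\tau^2
  \ \ge\ \tfrac14\|e\|_\omega^2-C\tau^2 .
\end{align*}
By \eqref{eq:sum}, \eqref{eq:half} and the bound on $\tilde e$, the left side of the claim is at most
$C(\|e\|_\omega^2+\tau^2+dh)$. Insert the bound on $\|e\|_\omega^2$ from the last display and use
$(dh)^2\le dh$. Every constant is polynomial in $R$, $\Lambda$ and $e^\kappa$.
\end{proof}

\subsection{Step 2: From the ELBO Gradient to the Likelihood Gradient}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Let $q$ and $\pi$ be the densities of $Q$ and $\Pi$ relative to $P$. Then $\pi\le e^{2L}$ and
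$\E_P(\sqrt q-\sqrt\pi)^2\le\KL(Q\|\Pi)=\G$.

The gradients in $\theta$ are $\nabla_\theta\Lb=-\E_Q\nabla_\theta c$ and
$\nabla_\theta\LL=-\E_\Pi\nabla_\theta c$. By the Cauchy-Schwarz inequality, their squared distance is
at most
\[
  2\G\,\big(\E_Q|\nabla_\theta c|^2+\E_\Pi|\nabla_\theta c|^2\big).
\]
Under both $P$ and $Q$, $Z_T$ lies within $2R$ of a standard Gaussian vector. Hence the second moment
of $1+|Z_T|^2/d$ is bounded independently of $d$. This proves the first claim.

For the second claim, put
\[
  S=h\sum_{t<T}u_t(Z_t)\cdot\nabla U_{t+1}(Z_{t+1}),\qquad
  M=\Big(h\sum_{t<T}|u_t(Z_t)|^2\Big)^{1/2}.
\]
With $\Lambda$ as above, $|S|\le\Lambda M$, $M\le\bar u$ and $\E_\Pi M^2\le e^{2L}\|u\|_P^2$. By
\eqref{eq:grad},
\[
  -\partial_b\Lb[u]=\E_QS+\langle u,\zeta\rangle_Q .
\]
Differentiating $p_w(x)$ layer by layer, as in part (a) above, gives
\[
  \partial_bp_w(x)[u]=h\sum_{t<T}\E_P\big[u_t(Z_t)\cdot\nabla e^{-U_{t+1}}(Z_{t+1})\,\big|\,x\big]
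  =-\E_P\big[Se^{-c(x,Z_T)}\,\big|\,x\big].
\]
The last equality uses the definition of $U_{t+1}$ and the Markov property. Hence
$-\partial_b\LL[u]=\E_\Pi S$. From
$|q-\pi|\le(\sqrt q-\sqrt\pi)^2+2\sqrt\pi\,|\sqrt q-\sqrt\pi|$, it follows that
\[
  |\E_QS-\E_\Pi S|\le\Lambda\big(\bar u\,\G+2e^L\|u\|_P\sqrt\G\big).
\]
Minkowski's inequality gives
$\|u\|_Q=\|M\sqrt q\|_{L^2(P)}\le e^L\|u\|_P+\bar u\sqrt\G$. Thus
$|\langle u,\zeta\rangle_Q|\le e^L\|u\|_P\sqrt\varepsilon+\bar u\,\varepsilon$. Adding the two bounds
proves the claim.
\end{proof}

\subsection{Step 3: The Prior as a Second Encoder}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
By the chain rule, $\partial_b\LL[u]=\E_x\big[\partial_bp_w(x)[u]/p_w(x)\big]$. This is the derivative
of $\E_P\Phi(Z_T)$ with $\Phi$ frozen, which proves the identity.

Let $\mu$ be arbitrary. The inequality $\log y\le y-1$ and the Gibbs variational principle give
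\[
  \LL(\theta,\mu)-\LL(\theta,\mu_w)\le\int\Phi\,d\mu-1,\qquad
  \int\Phi\,d\mu-\lambda\KL(\mu\|\mu_0)\le-\lambda J_\Phi^\star .
\]
Hence $\LL_\lambda^\star(\theta)-\LL(\theta,\mu_w)\le-1-\lambda J_\Phi^\star$. Since
$\int\Phi\,d\mu_w=1$, one has $\lambda\En(b)=1+\lambda J_\Phi(b)$. The claim follows from
\[
  \Delta(w)=\G(w)+\LL_\lambda^\star(\theta)-\LL(\theta,\mu_w)+\lambda\En(b).\qedhere
\]
\end{proof}

\subsection{Step 4: Stochastic Gradients and Wide Networks}

\begin{proof}[Proof of Lemma~\ref{lem:sgd}]
\emph{(a) Smoothness.} Fix $x$ and $\xi$, and differentiate along $w+s\dot w$ with $\|\dot w\|=1$. Both
paths satisfy
\begin{align*}
  |\dot Z_{t+1}|&\le(1+2Rh)|\dot Z_t|+2Rh|\dot w_t|,\\
  |\ddot Z_{t+1}|&\le(1+2Rh)|\ddot Z_t|+2Rh\big(|\dot Z_t|^2+|\dot w_t|^2\big).
\end{align*}
Since $h\sum_t|\dot w_t|^2\le1$, the discrete Gronwall inequality gives
$|\dot Z_t|+|\ddot Z_t|\le C$. By the chain rule, the first two derivatives of $\widehat\Lb_\lambda$
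are bounded by $C(1+|\sqrt h\sum_t\xi_t|^2/d)$. This bound does not depend on $w$, and its second
moment is bounded independently of $d$ and $T$. Hence the stochastic gradient is unbiased. Moreover,
for some $1\le B\le\exp(\poly(L,R))$, the function $F=-\Lb_\lambda$ and its gradient are $B$-Lipschitz
on $\W$, and $\E\|\nabla\widehat\Lb_\lambda\|^2\le B^2$.

\emph{(b) The envelope.} Following \cite{DD}, let $\hat w$ minimize the strongly convex function
$F(\cdot)+B\|\cdot-w\|^2$ on $\W$. Let $\mathcal V(w)$ be the minimal value and
$\rho(w)=\|w-\hat w\|$. Optimality means
\begin{equation}\label{eq:prox}
  \langle\nabla F(\hat w)+2B(\hat w-w),\,w'-\hat w\rangle\ge0\qquad\text{for all }w'\in\W .
\end{equation}
This gives $\eta(\hat w)\le2BD\rho(w)$. As $\eta$ is $BD$-Lipschitz,
\begin{equation}\label{eq:etarho}
  \eta(w)\le3BD\rho(w).
\end{equation}
Taking $w'=w$ in \eqref{eq:prox} and using the Lipschitz gradient gives
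$\langle\nabla F(w),\hat w-w\rangle\le-B\rho(w)^2$. Adding \eqref{eq:prox} for two points shows that
$w\mapsto\hat w$ is $2$-Lipschitz, so $\rho$ is $3$-Lipschitz.

\emph{(c) Descent.} Write $\rho_k=\rho(w^{(k)})$, let $g_k$ be the stochastic gradient of iteration
$k$, and let $\E_k$ condition on the earlier iterations. Projections are nonexpansive, so
\begin{align*}
  \E_k\mathcal V(w^{(k+1)})&\le F(\hat w^{(k)})+B\,\E_k\|\hat w^{(k)}-w^{(k)}-\gamma_kg_k\|^2\\
  &\le\mathcal V(w^{(k)})-2B^2\gamma_k\rho_k^2+B^3\gamma_k^2 .
\end{align*}
The oscillation of $\mathcal V$ is at most $BD$. Hence
\[
  \sum_{k<K}\gamma_k\E\rho_k^2\le D+B\sum_{k<K}\gamma_k^2 .
\]
For $\gamma_k=K^{-1/2}$, the rate follows from \eqref{eq:etarho} and Jensen's inequality.

\emph{(d) The limit.} For Robbins-Monro steps, $\sum_k\gamma_k\rho_k^2<\infty$ almost surely. The
martingale $\sum_k\gamma_k(\|g_k\|-\E_k\|g_k\|)$ is bounded in $L^2$ and converges almost surely.
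Hence $|\rho_l-\rho_k|\le3B\sum_{j=k}^{l-1}\gamma_j+o(1)$ as $k\to\infty$, uniformly in $l>k$. Suppose
that $\rho_k\ge2\epsilon>0$ for infinitely many $k$. For such a $k$, let $l$ be the first later index
with $\rho_l<\epsilon$. It exists because $\sum_j\gamma_j=\infty$. Then
\[
  \epsilon\le3B\epsilon^{-2}\sum_{j\ge k}\gamma_j\rho_j^2+o(1),
\]
and the right side tends to zero. This contradiction gives $\rho_k\to0$, and \eqref{eq:etarho}
concludes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
For $y,y'\in[-2,2]^n$, put
\begin{align*}
  \mathcal K_m(y,y')&=\frac2m\sum_i\cos(\nu_i^0\cdot y+\varphi_i^0)\cos(\nu_i^0\cdot y'+\varphi_i^0)\\
  &=\frac1m\sum_i\Big[\cos\big(\nu_i^0\cdot(y-y')\big)+\cos\big(\nu_i^0\cdot(y+y')+2\varphi_i^0\big)\Big].
\end{align*}
Its mean is $\mathcal K(y-y')$, where $\mathcal K(y)=\E\cos(\nu_1^0\cdot y)$. The condition
$2s>n+2k$ gives $\E|\nu_1^0|^{2k}<\infty$. By \eqref{eq:rad} and Markov's inequality, with probability
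at least $1-\epsilon_0/2$,
\begin{equation}\label{eq:event}
  \frac1m\sum_i(1+|\nu_i^0|)^{2k}\le C,\qquad
  \sup_{y,y'}|\mathcal K_m(y,y')-\mathcal K(y-y')|\le\frac C{\sqrt m}.
\end{equation}
The rest of the proof is deterministic on this event.

\emph{(i).} At most $2^d$ windows are active at any $z$. Differentiate along a unit direction in $z$
and the weights. On an active window, the first two derivatives of the argument of the $i$-th cosine
are at most $C(1+|\nu_i^0|)$, and the higher ones vanish. Hence the derivatives up to order $k$ of the
windowed cosine are at most $C(1+|\nu_i^0|)^k$. The network is linear in $a$. The Cauchy-Schwarz
inequality in $i$ and \eqref{eq:event} give the bound $C(1+\varrho)$.

\emph{(ii).} Fix a smooth cutoff $\psi$ that equals $1$ on $[-1,1]^n$ and is supported in $(-2,2)^n$.
Put $F_j(y)=\psi(y)F(y+(j,0))$. The Fourier transform of $\mathcal K$ is a constant multiple of
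$(1+|\nu|^2)^{-s}$. Hence $F_j=\mathcal K*G_j$, where $G_j$ is a constant multiple of
$(1-\sum_l\partial_l^2)^sF_j$. This function is supported in $[-2,2]^n$, and
$\|G_j\|_{L^1}\le CM$. Choose
\[
  a_{ij}=\frac2{\sqrt m}\int G_j(y')\cos(\nu_i^0\cdot y'+\varphi_i^0)\,dy' .
\]
Then $\sum_i|a_{ij}|^2\le4\|G_j\|_{L^1}^2\le\varrho^2$ if $C_0$ is large enough. For
$y\in[-1,1]^n$,
\[
  \frac1{\sqrt m}\sum_ia_{ij}\cos(\nu_i^0\cdot y+\varphi_i^0)=\int\mathcal K_m(y,y')G_j(y')\,dy' ,
\]
which differs from $F_j(y)$ by at most $CM/\sqrt m$. Replacing the initial hidden weights by admissible
ones changes the left side by at most $CM/\sqrt m$, by the Cauchy-Schwarz inequality. On $[-r,r]^d$
the windows in \eqref{eq:net} sum to one, and the claim follows.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:land}-\ref{thm:wide}}

\begin{proof}[Proof of Theorem~\ref{thm:land}]
Both $\G$ and $\Delta$ are at most $2L+R^2$. If $T$ violates the condition of Lemma~\ref{lem:key} in
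one of the two applications below, then $d/T$ is at least $1/(2\kappa)$ for the corresponding
$\kappa$. The bound on $\G$ or $\Delta$ then holds by enlarging $C$. So assume that this condition
holds.

\emph{(i).} Let $\hat v$ attain $\delta_\enc(w)$. In layer $t$, move the output weights of $v_t$ by the
fraction $e^{-2\kappa}\omega_t\in(0,1]$ towards those of $\hat v_t$. The resulting point lies in $\W$,
because $\W$ is a product of convex sets. By linearity in the output weights, $v$ changes by
$-e^{-2\kappa}\omega(v-\hat v)$. The definition of $\eta$ therefore gives
\[
  \partial_vJ[\omega(v-\hat v)]\le e^{2\kappa}\eta(w).
\]
Lemma~\ref{lem:key} yields
\begin{equation}\label{eq:eps}
  \varepsilon=\G(w)+\|\zeta\|_Q^2\le C\big(\eta(w)+\delta_\enc(w)^2+dh\big).
\end{equation}
The first part of Lemma~\ref{lem:transfer}, which holds for every $T$, completes \eqref{eq:land1}.

\emph{(ii).} The derivatives of $\Phi/\lambda$ up to order two are bounded by
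$L'=2L^2e^{2L}/\lambda$. Let $\kappa'$ and $\omega'$ be given by Lemma~\ref{lem:key} for $(L',R)$. Let
$\hat b$ attain $\delta_\pri(w)$, and put $u=\omega'(b-\hat b)$. Then $|u_t|\le2Re^{2\kappa'}$ and
$\|u\|_P\le e^{2\kappa'}\|b-\hat b\|_P$. Moving the output weights of the prior as in (i) gives
\[
  -\partial_b\Lb[u]+\lambda\,\partial_b\En[u]\le e^{2\kappa'}\eta(w).
\]
By Lemmas~\ref{lem:transfer} and~\ref{lem:lin},
\[
  \lambda\,\partial_bJ_\Phi[u]\le C\big(\eta(w)+\|b-\hat b\|_P\sqrt\varepsilon+\varepsilon\big).
\]
Now apply Lemma~\ref{lem:key} with $(-\Phi/\lambda,0,b,\hat b)$ in place of $(c,b,v,\hat v)$. Its path
law is $P$ and its ideal drift is $b^\star$. Hence
\[
  J_\Phi(b)-J_\Phi^\star+\|b-\hat b\|_P^2
  \le C\big(\eta(w)+\|b-\hat b\|_P\sqrt\varepsilon+\varepsilon+\delta_\pri(w)^2+dh\big).
\]
Young's inequality absorbs the product into the left side. With \eqref{eq:eps}, this gives
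$J_\Phi(b)-J_\Phi^\star\le C(\eta(w)+\delta(w)^2+dh)$. Lemma~\ref{lem:lin} and \eqref{eq:eps} yield
\eqref{eq:land2}. All constants are at most $\exp(\poly(L',R))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
All iterates lie in $\W$. Apply Theorem~\ref{thm:land} at each $w^{(k)}$, and bound $\eta(w^{(k)})$ by
Lemma~\ref{lem:sgd}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
Call a quantity \emph{moderate} if it is at most $A\lambda^{-A}$ for a constant $A$ as in the theorem.
Such a bound does not depend on $T$, $m$, $r$ or the distribution of $x$. Apply Lemma~\ref{lem:net} to
the encoder with $k=2$ and to the prior with $k=2s_\enc+1$. The choices of $s_\enc$ and $s_\pri$
satisfy its condition. Both conclusions hold together with probability at least $1-\epsilon_0$. The
radii are now chosen one after the other.

\emph{The prior.} For every $w$, $p_w(x)\ge e^{-L}$. By Assumption~\ref{ass:smooth}, the derivatives
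of $\Phi/\lambda$ up to order $2s_\pri+1$ are therefore moderate, whatever the networks are. By
Lemma~\ref{lem:reg} with zero drift, the derivatives of $b^\star$ up to order $2s_\pri$ have a moderate
bound $M_\pri$. Put $\varrho_\pri=C_0M_\pri$.

\emph{The encoder.} By Lemma~\ref{lem:net}(i), all admissible prior drifts have moderate derivatives
up to order $2s_\enc+1$. By Lemma~\ref{lem:reg}, the derivatives of $v^\star$ in $(z,x)$ up to order
$2s_\enc$ have a moderate bound $M_\enc$. This bound does not depend on the encoder. Put
$\varrho_\enc=C_0M_\enc$. By Lemma~\ref{lem:net}(i), Assumption~\ref{ass:net} holds with a moderate
$R$.

\emph{The approximation error.} Under $P$ and $Q$, the state $Z_t$ lies within $2R$ of a
$\N(0,thI)$ vector. It therefore lies outside $[-r,r]^d$ with probability at most
$2de^{-(r-2R)^2/2}\le2d/m$. Inside this box, Lemma~\ref{lem:net}(ii) approximates both ideal drifts up
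to a moderate multiple of $m^{-1/2}$. Outside it, the networks and the ideal drifts have moderate
bounds. Hence $m\bar\delta^2$ is moderate.

\emph{Assertions (i) and (ii).} There are $(2r+1)^d$ windows, so $D$ is at most a moderate multiple of
$(\log m)^{d/4}$. The logarithm of the constant in Theorem~\ref{thm:sgd} is moderate. That theorem
gives (i) and (ii), and the same bounds for the left side of \eqref{eq:land1}. The bound on
$\delta_\enc$ also holds for $b=0$, which covers the frozen prior.

\emph{Assertion (iii).} Conditioning on large balls approximates any distribution in total variation.
Hence some compactly supported $\mu$ has $\LL(\theta,\mu)\ge\sup_{\mu'}\LL(\theta,\mu')-\epsilon/3$.
By \eqref{eq:bias}, $\LL^\star_\lambda(\theta)\ge\LL(\theta,\mu)-\epsilon/3$ for all small $\lambda$.
For such a $\lambda$, take $T,m\ge\max\{3,\,6C_\lambda/\epsilon\}$. Then (i) and \eqref{eq:controls}
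give the claim.
\end{proof}

\end{document}
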